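# Optimal Private Model Personalization for Arbitrary Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the cost of user-level differential privacy in model personalization when the shared embedding comes from an arbitrary class, such as a class of deep networks. Each of $n$ users holds $m$ examples and fits a $k$-dimensional linear head. The embedding is chosen from a class of log-size $p$.

Suppose the users have a common feature distribution, which may be unknown. In the few-shot regime, we give a billboard algorithm with excess squared loss $\widetilde O\big(k/m+p/(\varepsilon n\sqrt m)\big)$. It needs no task diversity and no public data. Its privacy term is $\sqrt m$ times smaller than the guarantee of the exponential mechanism, and no jointly private algorithm does better in general.

If the users' feature distributions may differ, the saving disappears. Error $\widetilde\Omega(p/(\varepsilon n))$ is then unavoidable, even when all users share one noiseless labeling rule.

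## 1 Introduction

A personalized model usually consists of a large shared embedding and a small head for each user. No user has enough data to train the embedding, so it must be learned jointly, and it can then disclose what any one user contributed.

Jain, Rush, Smith, Song and Thakurta [13] formalized this problem under user-level joint differential privacy (DP). They analyzed *linear* embeddings, and their first open question asks for similar trade-offs when the embedding is a deep network. Later improvements [21, 22] also concern linear embeddings.

For a general class, the available tool is the exponential mechanism [16]. Its privacy cost does not decrease with $m$, so it needs about one user per parameter, however much data each user holds. Without privacy, one *example* per parameter suffices. When all users have the same distribution, a generic transformation saves a factor of $\sqrt m$ [11], but in that case there is nothing to personalize. We show that the saving survives differences between users' tasks, and that it does not survive differences between their feature distributions.

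### 1.1 Contributions

**Problem Setting:** User $j\in[n]$ holds a set $D_j$ of $m$ i.i.d. examples from a distribution $P_j$ on $\mathcal X\times[-1,1]$, independently of the other users. Let $\mu_j$ be her feature distribution and $f_j(x)=\mathbb E_{P_j}[y\mid x]$.

Let $\Phi$ be a set of at most $e^p$ embeddings $\phi:\mathcal X\to\mathbb R^k$ with square-integrable coordinates. Write
$$V_\phi=\{\langle v,\phi(\cdot)\rangle:v\in\mathbb R^k\},\qquad B_\phi=\{h\in V_\phi:\sup|h|\le1\}.$$
Infinite classes are handled by rounding. For ReLU networks of depth $L$ with $W$ bounded weights, and with bounded inputs and heads, one can take $p=\widetilde O(WL)$.

**Measure of Accuracy:** The excess squared loss of predictors $\hat f_1,\dots,\hat f_n$ and the approximation error of the class are
$$\mathsf{Risk}=\frac1n\sum_j\|\hat f_j-f_j\|_{\mu_j}^2,\qquad \mathsf{opt}=\min_{\phi\in\Phi}\frac1n\sum_j\min_{h\in B_\phi}\|h-f_j\|^2_{\mu_j}.$$

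**Theorem 1.1 (Informal version of Theorems 4.2, 5.1 and 5.2).** *Consider the few-shot regime, with $\mathsf{opt}\le1/m$ and polynomially small $\delta$. In the worst case over classes $\Phi$, the minimax risk under $(\varepsilon,\delta)$-joint DP is as follows, up to logarithmic factors and truncation at a constant.*

| Feature distributions | Minimax risk |
|---|---|
| Common to all users, known or unknown | $\dfrac km+\dfrac{p}{\varepsilon n\sqrt m}$ |
| Different for different users | $\dfrac km+\dfrac{p}{\varepsilon n}$ |

**Stable Teachers:** We split the users into about $\sqrt m$ groups. Each group trains an ensemble that is rewarded for its own variance. This makes the ensemble's mean insensitive to any one user, even though the class is not convex.

Different groups solve different tasks, so their predictions cannot be averaged. We average the square roots of their second-moment matrices instead. We then add noise and fit one embedding to the result.

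**Lower Bounds:** The first row of the table is tight by a fingerprinting argument. The second row needs a new construction. In it, every way of combining the users' data into a good predictor exposes a secret of some contributor's feature distribution.

### 1.2 Related Work

**Personalization:** Non-private bounds for general representation classes go back to Baxter [3]; see also [8]. Under user-level privacy, the results of [13, 21, 22] treat linear embeddings, and their regression bounds assume diverse tasks. Remark 1 compares the rates. Aliakbarpour et al. [1] show that joint DP can be much more powerful than the billboard model. Our upper bounds hold in the billboard model and our lower bounds hold for joint DP.

**Privacy:** Levy et al. [15] obtain $\sqrt m$ savings for users with nearly identical distributions. Ghazi et al. [11] obtain them for general tasks with identically distributed users. We use two of their results to protect the unlabeled features, which in our setting are identically distributed.

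Our algorithms follow sample-and-aggregate [19], its teacher–student form [20], and the projection mechanism [18]. The closest algorithm is that of Block et al. [4]. For record-level privacy with public unlabeled data, they compute a stable predictor, add noise, and project onto the class.

Our teachers minimize a form of the Q-aggregation objective [14]. The stability argument was suggested by Minty's extension theorem [17]. The lower bounds use the fingerprinting lemma [7], and the hybrid argument from traitor tracing [5], whose connection to privacy is due to [9].

### 1.3 Notation

We write $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm, and drop the subscript when $\nu$ is the common feature distribution $\mu$. For a matrix $U$, let $|U|=(UU^\top)^{1/2}$. The map $\mathsf{clip}(\cdot\,;\tau)$ projects onto the Euclidean ball of radius $\tau$, and $\bar h=\mathsf{clip}(h;1)$.

The symbols $\lesssim$ and $O$ hide absolute constants, and $\widetilde O$ hides powers of $\log(nm/\delta)$. Throughout, $\varepsilon\le1$, $\delta\le1/e$ and $p\ge1$. We use that the unit ball of a $k$-dimensional normed space contains an $\eta$-net of size at most $(3/\eta)^k$.

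## 2 Background on Privacy

Write $X\approx_{\varepsilon,\delta}Y$ if $\Pr[X\in E]\le e^\varepsilon\Pr[Y\in E]+\delta$ for every event $E$, and likewise with $X$ and $Y$ exchanged.

**Definition 2.1.** An algorithm is *$(\varepsilon,\delta)$-DP* if replacing one user's entire data set changes its output by at most $\approx_{\varepsilon,\delta}$. It is *jointly DP* if this holds for the outputs sent to all the other users.

**Billboard model:** A DP message is published, and each user computes her predictor from the message and her own data. This implies joint DP.

We use composition, group privacy, the exponential mechanism, and the following two standard facts.

- Let $\Delta_{(\varepsilon,\delta)}=3\sqrt{\log(1/\delta)}/\varepsilon$. Gaussian noise with standard deviation $\Delta_{(\varepsilon,\delta)}$ times the $\ell_2$-sensitivity gives $(\varepsilon,\delta)$-DP [6].
- Running a $(1/2,\delta)$-DP algorithm on a uniformly random fraction $\eta$ of the records gives $(\eta,\delta)$-DP (see [11, Theorem 7]).

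**Deletion stability:** Let $\mathcal B$ have finite range and take the data of $n-r$ users. Call it *$(r,\varepsilon,\delta)$-stable at $D$* if $\mathcal B(D_{-J})\approx_{\varepsilon,\delta}\mathcal B(D_{-J'})$ for all sets $J,J'$ of $r$ users.

**Fact 2.2** (Ghazi et al. [11, Algorithm 1, Lemma 18 and Theorem 17]).

(a) *There is $r=O(\log(1/\delta))$ such that, for $n\ge r$, every $\mathcal B$ has a $(1/2,\delta)$-DP wrapper with the following property. If $\mathcal B$ is $(r,1/6,\delta/7)$-stable at $D$, the wrapper outputs $\mathcal B(D_{-J})$ for a uniformly random $J$ of size $r$.*

(b) *Suppose all $nm$ examples are i.i.d., and $\mathcal B$ is symmetric and $(\varepsilon',\delta')$-DP with respect to changing one example. Let $\varepsilon''=\varepsilon'r\sqrt{m\log(n/(\beta\delta'))}$. If $\varepsilon''$ and $\delta'$ are below an absolute constant, then with probability $1-\beta$ over $D$, the algorithm $\mathcal B$ is $(r,O(\varepsilon''),O(rm\delta'))$-stable at $D$.*

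## 3 Model Personalization via Stable Teachers

Let $\Omega$ be a finite set, $c:\Omega\to\mathbb R$ a cost, and $\Gamma$ a map from $\Omega$ to a Euclidean space. For a distribution $\pi$ on $\Omega$, define
$$Q(\pi)=\mathbb E_\pi c-\mathbb E_\pi\|\Gamma-\mathbb E_\pi\Gamma\|_2^2 .$$
The *stable mean* of $(c,\Gamma)$ is $u=\mathbb E_\pi\Gamma$, where $\pi$ minimizes $Q$.

**Lemma 3.1 (Stable means).** *The stable mean is unique and has the following properties.*

(i) *Let $(c',\Gamma')$ have objective $Q'$ and stable mean $u'$. If $|Q-Q'|\le\lambda$ everywhere, and $\Pi\Gamma=\Pi\Gamma'$ for an orthogonal projection $\Pi$, then $\|\Pi(u-u')\|_2^2\le\lambda$.*

(ii) *If $c(\omega)-c(\omega^*)\ge\|\Gamma(\omega)-\Gamma(\omega^*)\|_2^2-E$ for all $\omega$, then $\|u-\Gamma(\omega^*)\|_2^2\le E$.*

The sensitivity bound in (i) depends on neither the size of $\Omega$ nor the statistical error $E$.

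To apply the lemma, fix sets $N_\phi\subset V_\phi$ of size at most $(3\sqrt m)^k$. Also fix a linear *coordinate map* $\iota$ from the span of all the $V_\phi$ to some $\mathbb R^M$. We require $\|h\|_{\mu_j}\le1$ and $\|\iota h\|_2\le1$ for $h\in N_\phi$. For such $h$, define
$$\ell_j(h)=\frac1m\sum_{(x,y)\in D_j}(\bar h(x)-y)^2+\|h-\bar h\|_{\mu_j}^2\ \in[0,5].$$
The last term vanishes when $\sup|h|\le1$. We use unbounded $h$ only when the feature distribution is public.

**Algorithm 1** ($\mathcal A_{\sf Teach}$). *Input:* disjoint groups $S_1,\dots,S_G$ of $b$ users each, and the map $\iota$.

1. For each group $S$, let $\Omega_S$ consist of all $\omega=(\phi,(h_j)_{j\in S})$ with $\phi\in\Phi$ and $h_j\in N_\phi$.
2. Let $c(\omega)=\frac{16}b\sum_{j\in S}\ell_j(h_j)$. Let $\Gamma(\omega)$ be the $M\times b$ matrix with columns $\iota h_j/\sqrt b$.
3. Let $U_S$ be the stable mean of $(c,\Gamma)$ in the Frobenius norm.
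4. Return $T=\frac1G\sum_S|U_S|$.

For the analysis, fix $\phi^*\in\Phi$ and $h_1^*,\dots,h_n^*\in N_{\phi^*}$. Let $H$ be the $M\times n$ matrix with columns $\iota h_j^*/\sqrt n$, and put
$$A=|H|,\qquad \bar e=\frac1n\sum_j\|h_j^*-f_j\|^2,\qquad \gamma_S=\max_{\omega\in\Omega_S}\frac1b\sum_{j\in S}\Big(\|\iota(h_j-h_j^*)\|_2^2-2\|h_j-h_j^*\|^2\Big).$$
The quantity $\gamma_S$ measures the distortion of $\iota$. It is zero for an isometry.

**Lemma 3.2 (Teachers).**

(i) *On every input, replacing one user's data changes $T$ by at most $\sqrt{160/(bG^2)}$ in Frobenius norm.*

(ii) *Suppose all $\mu_j$ equal $\mu$ and each group is a uniformly random $b$-subset of $[n]$. Suppose also that the groups, the data and $\iota$ are independent. Then*
$$\mathbb E\|T-A\|_F^2\lesssim\bar e+\frac{k\log(9m)}m+\frac p{bm}+\frac kb+\mathbb E\gamma_{S_1}.$$

Both lemmas are proved in Appendix A.

## 4 Instantiating $\mathcal A_{\sf Teach}$ with a Common Feature Distribution

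Privacy holds for every input. The risk bounds use the following assumption.

**Assumption 4.1.** All users have the same feature distribution $\mu$, and $k\le m\le p/k$.

For linear embeddings of $\mathbb R^d$ we have $p\approx dk$, so the second condition is the few-shot regime $k\le m\le d$ of [13].

**Theorem 4.2 (Main result).** *Algorithm 3 is $(\varepsilon,\delta)$-DP in the billboard model and uses no knowledge of $\mu$. Under Assumption 4.1,*
$$\mathbb E[\mathsf{Risk}]\le O(\mathsf{opt})+\widetilde O\Big(\frac km+\frac p{\varepsilon n\sqrt m}\Big).$$

When $\mu$ is public, there is a simpler algorithm that also allows unbounded predictors. Let $\mathsf{opt}_0\le\mathsf{opt}$ be defined with $V_\phi$ in place of $B_\phi$.

**Theorem 4.3 (Public feature distribution).** *Algorithm 2 is $(\varepsilon,\delta)$-DP in the billboard model and publishes an element of $\Phi$. Under Assumption 4.1,*
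$$\mathbb E[\mathsf{Risk}]\lesssim\mathsf{opt}_0+\frac{k\log(9m)}m+\frac{p\sqrt{\log(1/\delta)}}{\varepsilon n\sqrt m}.$$

Both theorems are proved in Appendix B.

**Remark 1.** Consider the Gaussian linear model of [13], with heads and noise of constant size and $k\le m\le d$. Divide the labels by $O(\sqrt{\log m})$ and clip them. Let $\Phi$ be a net of subspaces, so that $p=O(dk\log m)$. Theorem 4.3 gives risk
$$\widetilde O\Big(\frac km+\frac{dk}{\varepsilon n\sqrt m}\Big)\le\widetilde O\Big(\frac km+\frac{d^2k}{\varepsilon^2n^2}\Big).$$
In this normalization, and with optimally diverse tasks, the privacy terms of [13] and [22] are $d^3k^4/(\varepsilon n)^2$ and $d^2k^3/(\varepsilon n)^2$. Our general bound therefore improves on both, without assuming diversity. Their algorithms run in polynomial time, and ours do not.

### 4.1 Public Feature Distribution

Let $N_\phi$ be a $1/\sqrt m$-net of the $L^2(\mu)$ unit ball of $V_\phi$. Let $\iota$ be an isometry for $L^2(\mu)$, and let $\Pi_\phi$ project onto $\iota V_\phi$.

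**Algorithm 2** ($\mathcal A_{\sf Project}$). Set $G=\lceil\Delta_{(\varepsilon,\delta)}\sqrt m\rceil$, $b=\lfloor n/G\rfloor$ and $\sigma^2=160/(bm)$.

1. Run $\mathcal A_{\sf Teach}$ on random disjoint groups to get $T$.
2. Let $\widetilde T=T+\sigma\Xi$, where $\Xi$ has i.i.d. $\mathcal N(0,1)$ entries.
3. Publish $\hat\phi\in\arg\max_\phi\|\Pi_\phi\widetilde T\Pi_\phi\|_F$.
4. User $j$ minimizes $\ell_j$ over $N_{\hat\phi}$ and clips the result.

If $b=0$, the algorithm publishes a fixed embedding instead.

**Remark 2.** The teachers need not enumerate $\Omega_S$. The objective $Q$ is convex with curvature constant at most $8$. Thus $16b$ Frank–Wolfe steps reach objective gap $1/b$ [12]. By (1) below, the resulting mean is within $1/\sqrt b$ of $U_S$, which changes only constants. Each step minimizes $c(\omega)-\|\Gamma(\omega)-u\|_F^2$ for the current mean $u$. So Algorithm 2 reduces to $O(n)$ exact non-private optimizations over the model class.

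### 4.2 Unknown Feature Distribution

We now take coordinates at *anchor points* drawn from the users' own features. The anchors are private too. To lighten notation, give each user $2m$ examples, which changes only constants. The first $m$ form $D_j$, and the rest are used without their labels.

Let $N_\phi$ be a $1/\sqrt m$-net of $B_\phi$ in the supremum norm. Set
$$n'=\lfloor\varepsilon n\rfloor,\qquad G=\lceil\sqrt m\rceil,\qquad b=\lfloor n'/G\rfloor,\qquad M=\lfloor n'\sqrt m/\Lambda\rfloor,$$
$$w=\lceil C(k+\log(nm))\rceil,\qquad \tau=4+2\sigma\log(4M).$$
Here $C$ is a large constant, and $\Lambda,\sigma=\widetilde O(1)$ are chosen in Appendix B.2.

Let $\mathcal G$ consist of the maps $g=\mathsf{clip}((g_1,\dots,g_w);2)$ in which, for some $\phi$, every $g_a$ lies in a fixed $1/\sqrt{wm}$-net of $2B_\phi$ in the supremum norm. Thus $g$ is an embedding from $\Phi$ followed by one clipped linear layer. Since $k^2\le p$, we have $\log|\mathcal G|=\widetilde O(p)$.

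**Algorithm 3** ($\mathcal A_{\sf Distill}$).

1. Draw $n'$ distinct users in random order and tag each record with its position. Consecutive blocks of $b$ positions form the $G$ groups.
2. Publish the output $\hat g$ of the wrapper of Fact 2.2(a), applied to the following subroutine $\mathcal B$.
   - (a) Replace the $r$ missing labeled sets by a fixed dummy set.
   - (b) Draw anchors $x_1,\dots,x_M$ without replacement from the pooled unlabeled points.
   - (c) Run $\mathcal A_{\sf Teach}$ with $\iota h=(h(x_i))_{i\le M}/\sqrt M$ to get $T$.
   - (d) Let $Y=\sqrt M\,TZ+\sigma\Xi$, with rows $Y_i$. Here $Z,\Xi\in\mathbb R^{M\times w}$ have i.i.d. $\mathcal N(0,1/w)$ and $\mathcal N(0,1)$ entries, respectively.
   - (e) Sample $g\in\mathcal G$ by the exponential mechanism with privacy parameter $1/18$, for the loss
   $$s(g)=\sum_i\Big(\|g(x_i)\|_2^2-2\,\mathsf{clip}(\langle g(x_i),Y_i\rangle;\tau)\Big).$$
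   For fixed $Y$, this loss has sensitivity $4+4\tau$ in each anchor.
3. User $j$ minimizes $\ell_j$ over the functions $\mathsf{clip}(\langle v,\hat g\rangle;1)$. Here $v$ ranges over a $1/\sqrt m$-net of the ball of radius $2\sqrt n$ in $\mathbb R^w$.

If $n'<2\Lambda\sqrt m$, or if the wrapper refuses to answer, every user predicts $0$.

## 5 Lower Bounds

In this section $c>0$ is a small absolute constant and $\delta\le c/n$. Predictors may be arbitrary functions. The hard classes have $k=1$. They extend to larger $k$ by adding zero coordinates.

**Theorem 5.1 (Common features).** *Let $m\log(3m)\le cp$. There are a public $\mu$ and a class $\Phi$ with $|\Phi|\le e^p$ such that the following holds. Every $(\varepsilon,\delta)$-jointly DP algorithm has, on some instance with all $\mu_j=\mu$ and $\mathsf{opt}\le1/m^2$,*
$$\mathbb E[\mathsf{Risk}]\ge c\min\Big\{1,\frac p{\varepsilon n\sqrt m\,\log(3m)}\Big\}.$$

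The term $k/m$ is necessary even without privacy (Appendix C.1). Theorems 4.2 and 4.3 are therefore tight up to logarithmic factors. The next theorem shows that the assumption of a common feature distribution cannot be dropped.

**Theorem 5.2 (Different features).** *Let $m\le c\varepsilon p$. Let $\Phi$ consist of the coordinate functions on $\{\pm1\}^N$, where $N=\lfloor e^p\rfloor$. For every $(\varepsilon,\delta)$-jointly DP algorithm there is an instance in which all users have label $y=x_{a^*}$, for the same coordinate $a^*$, and*
$$\mathbb E[\mathsf{Risk}]\ge c\min\Big\{1,\frac p{\varepsilon n\log p}\Big\}.$$

**Proposition 5.3.** *Let $N_\phi$ be as in Section 4.2. Select $\phi$ by the $\varepsilon$-DP exponential mechanism with loss $\sum_j\min_{h\in N_\phi}\ell_j(h)$, and let each user take her minimizer. For arbitrary feature distributions,*
$$\mathbb E[\mathsf{Risk}]\lesssim\mathsf{opt}+\frac{k\log(9m)}m+\frac p{\varepsilon n}.$$

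These results are proved in Appendix C.

**Comparison to Theorem 4.2:** Take the class of Theorem 5.2, with constant $\varepsilon$ and with $m$ a small constant multiple of $p$. A small constant risk needs $O(1)$ users without privacy. With privacy and a common feature distribution, $\widetilde O(\sqrt p)$ users suffice. With privacy and different feature distributions, $\Omega(p/\log p)$ users are necessary.

## 6 Conclusion

With a common feature distribution, private personalization needs about $p/(\varepsilon\sqrt m)$ users for any class of embeddings and any collection of linear heads. This answers the statistical part of the question in [13] about deep embeddings. With arbitrary feature distributions, the exponential mechanism is already optimal up to logarithmic factors.

**Limitations and Future Directions:** Our results concern squared loss and linear heads, and they lose a constant factor on the approximation error. The algorithms are not polynomial-time. The lower bounds are worst-case over classes, so a particular architecture may admit a better rate. We have not determined the optimal rate for $m>p/k$.

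## References

[1] M. Aliakbarpour, K. Bairaktari, A. Smith, M. Swanberg, J. Ullman. Privacy in metalearning and multitask learning: modeling and separations. arXiv:2412.12374.

[2] H. Araki, S. Yamagami. An inequality for Hilbert–Schmidt norm. *Comm. Math. Phys.*, 1981.

[3] J. Baxter. A model of inductive bias learning. *JAIR*, 2000.

[4] A. Block, M. Bun, R. Desai, A. Shetty, Z. S. Wu. Oracle-efficient differentially private learning with public data. arXiv:2402.09483.

[5] D. Boneh, A. Sahai, B. Waters. Fully collusion resistant traitor tracing with short ciphertexts and private keys. *EUROCRYPT*, 2006.

[6] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*, 2016.

[7] M. Bun, T. Steinke, J. Ullman. Make up your mind: the price of online queries in differential privacy. *SODA*, 2017.

[8] S. Du, W. Hu, S. Kakade, J. Lee, Q. Lei. Few-shot learning via learning the representation, provably. *ICLR*, 2021.

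[9] C. Dwork, M. Naor, O. Reingold, G. Rothblum, S. Vadhan. On the complexity of differentially private data release. *STOC*, 2009.

[10] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

[11] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, R. Meka, C. Zhang. User-level differential privacy with few examples per user. *NeurIPS*, 2023. arXiv:2309.12500.

[12] M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML*, 2013.

[13] P. Jain, J. Rush, A. Smith, S. Song, A. Thakurta. Differentially private model personalization. *NeurIPS*, 2021.

[14] G. Lecué, P. Rigollet. Optimal learning with Q-aggregation. *Ann. Statist.*, 2014.

[15] D. Levy, Z. Sun, K. Amin, S. Kale, A. Kulesza, M. Mohri, A. T. Suresh. Learning with user-level privacy. *NeurIPS*, 2021.

[16] F. McSherry, K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

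[17] G. Minty. On the extension of Lipschitz, Lipschitz–Hölder continuous, and monotone functions. *Bull. AMS*, 1970.

[18] A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: the sparse and approximate cases. *STOC*, 2013.

[19] K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. *STOC*, 2007.

[20] N. Papernot, M. Abadi, Ú. Erlingsson, I. Goodfellow, K. Talwar. Semi-supervised knowledge transfer for deep learning from private training data. *ICLR*, 2017.

[21] Z. Shen, J. Ye, A. Kang, H. Hassani, R. Shokri. Share your representation only. *ICLR*, 2023.

[22] C. Snedeker, X. Zhou, R. Bassily. Private model personalization revisited. arXiv:2506.19220.

[23] H. Witsenhausen. On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.*, 1975.

## A Missing Proofs from Section 3

### A.1 Proof of Lemma 3.1

The objective $Q(\pi)$ is a linear function of $\pi$ plus $\|\mathbb E_\pi\Gamma\|_2^2$. If $\pi$ minimizes $Q$, first-order optimality gives, for every $\pi'$,
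$$Q(\pi')-Q(\pi)\ge\|\mathbb E_{\pi'}\Gamma-\mathbb E_\pi\Gamma\|_2^2.\tag1$$
This proves uniqueness.

For (i), let $\pi'$ minimize $Q'$. By (1), both $Q(\pi')-Q(\pi)$ and $Q'(\pi)-Q'(\pi')$ are at least $\|\Pi(u-u')\|_2^2$. Their sum is at most $2\lambda$.

For (ii), compare $\pi$ with the point mass at $\omega^*$:
$$c(\omega^*)\ge Q(\pi)\ge c(\omega^*)+\mathbb E_\pi\|\Gamma-\Gamma(\omega^*)\|_2^2-\mathbb E_\pi\|\Gamma-u\|_2^2-E.$$
The difference of the two expectations equals $\|u-\Gamma(\omega^*)\|_2^2$. ∎

### A.2 Concentration of the Losses

**Lemma A.1.** *Let $(N_\theta)_{\theta\in\Theta}$ be a finite family of sets, each containing at most $K$ functions. There are variables $W_j(\theta)\ge0$, determined by $D_j$, such that for all $h\in N_\theta$,*
$$\tfrac14\|h-f_j\|_{\mu_j}^2-W_j(\theta)\le\ell_j(h)-\ell_j(f_j)\le\tfrac32\|h-f_j\|_{\mu_j}^2+W_j(\theta).\tag2$$
*For every fixed set $S$ of users, $W_S:=\max_\theta\sum_{j\in S}W_j(\theta)$ satisfies*
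$$\mathbb EW_S\le\frac{32}m\big(\log|\Theta|+|S|\log(3K)\big).$$

*Proof.* Let $X=(\bar h(x)-y)^2-(f_j(x)-y)^2$ and $a=\|\bar h-f_j\|^2_{\mu_j}$. Then $|X|\le4$, $\mathbb EX=a$ and $\mathbb EX^2\le16a$. Since $e^t\le1+t+t^2$ for $|t|\le1$, we get $\mathbb Ee^{\pm X/32}\le e^{\pm a/32+a/64}$.

Let $\hat X$ be the mean of $X$ over $D_j$, and put
$$W_j(\theta)=\max_{h\in N_\theta}\max\{0,\ a/2-\hat X,\ \hat X-3a/2\}.$$
Then $\mathbb Ee^{mW_j(\theta)/32}\le1+2K$. Independence across users gives $\mathbb Ee^{mW_S/32}\le|\Theta|(3K)^{|S|}$, and Jensen's inequality bounds $\mathbb EW_S$.

Finally, $\bar h$ lies pointwise between $h$ and $f_j$. Hence $a+\|h-\bar h\|_{\mu_j}^2$ lies between $\frac12\|h-f_j\|_{\mu_j}^2$ and $\|h-f_j\|_{\mu_j}^2$. This gives (2). ∎

Let $\hat\theta$ depend arbitrarily on the data, and let each user minimize $\ell_j$ over $N_{\hat\theta}$ and clip. Then (2) gives
$$\mathsf{Risk}\le\frac6n\sum_j\min_{h\in N_{\hat\theta}}\|h-f_j\|_{\mu_j}^2+\frac8nW_{[n]}.\tag3$$

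### A.3 Proof of Lemma 3.2

We use the Araki–Yamagami inequality [2]:
$$\big\||U|-|U'|\big\|_F\le\sqrt2\,\|U-U'\|_F.\tag4$$

**Part (i).** One user changes the cost of one group by at most $80/b$. Apply Lemma 3.1(i) with $\Pi=I$, then apply (4) and divide by $G$.

**Part (ii).** Fix a group $S$. Let $\omega^*=(\phi^*,(h_j^*)_{j\in S})$, $H_S=\Gamma(\omega^*)$ and $e_j=\|h_j^*-f_j\|^2$. We have $\|h_j-f_j\|^2\ge\frac12\|h_j-h_j^*\|^2-e_j$. So for $h_j\in N_\phi$, (2) gives
$$\ell_j(h_j)-\ell_j(h_j^*)\ge\tfrac18\|h_j-h_j^*\|^2-\tfrac74e_j-W_j(\phi)-W_j(\phi^*).$$
Multiply by $16/b$ and sum over $j\in S$. Lemma 3.1(ii) then yields
$$\|U_S-H_S\|_F^2\le\gamma_S+\frac{28}b\sum_{j\in S}e_j+\frac{32}bW_S.\tag5$$

It remains to compare $|H_S|$ with $A$. Put $\Sigma_S=H_SH_S^\top$ and $\Sigma=HH^\top$. Work in the range of $\Sigma$, which has dimension at most $k$ and contains the range of $\Sigma_S$.

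Let $a$ and $a'$ be eigenvectors of $\Sigma_S$ and $\Sigma$, with eigenvalues $\alpha\ge0$ and $\beta>0$. Then
$$\big|\langle a,(\Sigma_S^{1/2}-\Sigma^{1/2})a'\rangle\big|=|\sqrt\alpha-\sqrt\beta|\,|\langle a,a'\rangle|\le\frac{|\alpha-\beta|}{\sqrt\beta}|\langle a,a'\rangle|.$$
Summing squares over the two eigenbases gives
$$\big\||H_S|-A\big\|_F\le\|(\Sigma_S-\Sigma)\Sigma^{-1/2}\|_F.$$

Write $z_j=\iota h_j^*$. The matrix $\Sigma_S$ is the mean of $b$ of the matrices $z_jz_j^\top$, sampled without replacement. Therefore
$$\mathbb E\big\||H_S|-A\big\|_F^2\le\frac1{bn}\sum_j\|z_j\|_2^2\,z_j^\top\Sigma^{-1}z_j\le\frac kb.\tag6$$
Combine (4), (5), (6) and Lemma A.1, and average over the groups by convexity. ∎

## B Missing Proofs from Section 4

### B.1 Proof of Theorem 4.3

Privacy follows from Lemma 3.2(i), because $\Delta_{(\varepsilon,\delta)}^2\cdot160/(bG^2)\le\sigma^2$.

If $b=0$, the claimed bound is $\Omega(1)$, since $p\ge m$. The risk is always at most $4$, so there is nothing to prove. Otherwise
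$$\frac kb\le\frac p{bm}\le\frac{4\Delta_{(\varepsilon,\delta)}\,p}{n\sqrt m}.$$
Let $\phi^*$ attain $\mathsf{opt}_0$. Let $h_j^*$ be the net point nearest to the projection of $f_j$ on $V_{\phi^*}$. Then $\bar e\le\mathsf{opt}_0+1/m$ and $\gamma_S=0$.

Let $L_\phi=\{X:X=\Pi_\phi X\Pi_\phi\}$, a space of dimension at most $k^2$. The matrix $\hat A=\Pi_{\hat\phi}\widetilde T\Pi_{\hat\phi}$ is a nearest point to $\widetilde T$ in $\bigcup_\phi L_\phi$, and $A\in L_{\phi^*}$. Thus $\|\hat A-A\|_F^2\le2\langle\widetilde T-A,\hat A-A\rangle$, which gives
$$\|\hat A-A\|_F\le2\|T-A\|_F+2\sigma\max_\phi\|\Xi_\phi\|_F.$$
Here $\Xi_\phi$ is the projection of $\Xi$ on $L_\phi+L_{\phi^*}$. Since $\mathbb Ee^{\|\Xi_\phi\|_F^2/4}\le2^{k^2}$, we have $\mathbb E\max_\phi\|\Xi_\phi\|_F^2\le4(p+k^2)\le8p$. Lemma 3.2(ii) now gives
$$\mathbb E\|\hat A-A\|_F^2\lesssim\mathsf{opt}_0+\frac{k\log(9m)}m+\frac p{bm}.$$

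Since $AA^\top=HH^\top$ and $(I-\Pi_{\hat\phi})\hat A=0$,
$$\frac1n\sum_j\mathrm{dist}(h_j^*,V_{\hat\phi})^2=\|(I-\Pi_{\hat\phi})A\|_F^2\le\|\hat A-A\|_F^2.$$
The projection of $h_j^*$ on $V_{\hat\phi}$ has norm at most $1$, so it is within $1/\sqrt m$ of $N_{\hat\phi}$. Inequality (3) and Lemma A.1 complete the proof. ∎

### B.2 Proof of Theorem 4.2

The wrapper is $(1/2,\delta)$-DP and runs on at most an $\varepsilon$ fraction of the users. This proves privacy.

We will choose $\Lambda\ge\max\{r,2\}$. If $n'<2\Lambda\sqrt m$, the risk bound is trivial because $p\ge m$. Otherwise $b\ge1$ and $M\ge m\ge k$, and the pool contains at least $n'm/2\ge M$ points. Also,
$$\frac pM+\frac p{bm}=\widetilde O\Big(\frac p{\varepsilon n\sqrt m}\Big),\qquad \frac bM=\widetilde O\Big(\frac1m\Big).$$
Since the risk is at most $4$, we may discard events of probability $O(1/m)$.

**Step 1: sensitivity of the subroutine.** Each row of $\Gamma(\omega)$ has norm at most $1/\sqrt M$. Changing anchor $i$ affects only row $i$, so it changes $Q$ by at most $1/M$. By Lemma 3.1(i), the other rows of $U_S$ move by at most $1/M$ in total squared norm. Row $i$ moves by at most $4/M$ in squared norm. By (4), $\sqrt MT$ moves by at most $\sqrt{10}$.

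By Lemma 3.2(i) and $bG^2\ge M/2$, changing $r$ labeled sets moves $\sqrt MT$ by at most $18r$.

Fix a change $X$ in $\sqrt MT$ of either kind, and let $\delta'=\delta/(C'rm)$ for a large constant $C'$. Gaussian concentration gives
$$\|XZ\|_F\le18r\big(1+\sqrt{2\log(1/\delta')}\big)$$
with probability at least $1-\delta'$. Choose $\sigma$ to be $\Delta_{(1/18,\delta')}$ times this bound. Then the two versions of $Y$ are $\approx_{1/18,\,2\delta'}$.

Steps (c)–(e) are therefore $(1/18,2\delta')$-DP for a change of $r$ labeled sets. By composition with the exponential mechanism, they are $(1/9,2\delta')$-DP for a change of one anchor.

**Step 2: the wrapper answers.** Condition on the drawn users and their labeled sets. Let $\mathcal B_0$ be the variant of $\mathcal B$ that uses all $n'$ true labeled sets, so that its only input is the unlabeled pool. It is symmetric in that pool. By subsampling, it is $(2/(\Lambda\sqrt m),2\delta')$-DP for a change of one point.

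The unlabeled points are i.i.d. from $\mu$. Apply Fact 2.2(b) with $\beta=1/m$, and take $\Lambda$ to be a large multiple of $r\sqrt{\log(nm/\delta')}$. With probability $1-1/m$, the algorithm $\mathcal B_0$ is $(r,1/18,O(rm\delta'))$-stable.

By Step 1, $\mathcal B\approx_{1/18,\,2\delta'}\mathcal B_0$ after any deletion of $r$ users. Chaining three comparisons shows that $\mathcal B$ is $(r,1/6,\delta/7)$-stable.

By Fact 2.2(a), it thus suffices to analyze $\mathcal B$ run unconditionally after a uniformly random deletion. In that experiment the anchors are i.i.d. from $\mu$, and they are independent of the groups and the labeled data.

**Step 3: the teachers are accurate.** Let $F$ take values in $[0,B]$, and let $\hat F$ be its mean over the anchors. On $[0,1]$ we have $e^t\le1+2t$ and $e^{-t}\le1-t/2$. Hence
$$\mathbb E\exp\big(\tfrac MB(\hat F-2\mathbb EF)\big)\le1,\qquad\mathbb E\exp\big(\tfrac MB(\tfrac12\mathbb EF-\hat F)\big)\le1.\tag7$$
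Apply the first inequality to $F=\frac1b\sum_{j\in S}(h_j-h_j^*)^2\le4$, for each $\omega\in\Omega_S$. This gives
$$\mathbb E\gamma_S\le\frac{4\log|\Omega_S|}M=\widetilde O\Big(\frac pM+\frac km\Big).$$

Choose $\phi^*$ and the $h_j^*$ so that $\bar e\le2\,\mathsf{opt}+2/m$. The dummy sets move $T$ by at most $18r/\sqrt M$. Lemma 3.2(ii) therefore gives
$$\mathbb E\|(T-A)Z\|_F^2=\mathbb E\|T-A\|_F^2\le O(\mathsf{opt})+\widetilde O\Big(\frac km+\frac p{\varepsilon n\sqrt m}\Big).\tag8$$

**Step 4: the target embedding.** The vectors $(h_j^*(x))_{j\le n}/\sqrt n$ have norm at most $1$ and lie in a fixed subspace of dimension at most $k$. Let the columns of $P\in\mathbb R^{n\times k}$ be an orthonormal basis of this subspace, padded with zeros. Define
$$\psi(x)=P^\top(h_j^*(x))_j/\sqrt n.$$
Then $(h_j^*(x))_j=\sqrt n\,P\psi(x)$ and $\|\psi(x)\|_2\le1$. The coordinates of $\psi$ lie in $V_{\phi^*}$.

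Let $\Psi$ have rows $\psi(x_i)/\sqrt M$. Then $A=|\Psi|$. By the singular value decomposition, $A=\Psi R$ for some $k\times M$ matrix $R$ with orthonormal rows.

The $k\times w$ matrix $RZ$ has i.i.d. $\mathcal N(0,1/w)$ entries. Its singular values lie within $(\sqrt k+t)/\sqrt w$ of $1$ with probability at least $1-2e^{-t^2/2}$ [10]. So they lie in $[1/2,2]$ with probability $1-1/m$. On this event, $g^*=(RZ)^\top\psi$ has three properties.

- Row $i$ of $\sqrt MAZ$ is $g^*(x_i)$.
- We have $\sup\|g^*\|_2\le2$. Hence some $g^\circ\in\mathcal G$, chosen independently of $\Xi$, satisfies $\sup\|g^\circ-g^*\|_2\le1/\sqrt m$.
- We have $\psi=Kg^*$ for a $k\times w$ matrix $K$ of operator norm at most $2$.

**Step 5: the student fits the target.** Write $Y_i=t_i+\sigma\xi_i$, where $t_i$ is row $i$ of $\sqrt MTZ$. The rows of $|U_S|$ have the same norms as those of $U_S$, so the rows of $\sqrt MT$ have norm at most $1$. Thus all $\|t_i\|_2\le2$, except with probability $Me^{-w/2}\le1/m$.

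Condition on everything generated before $\Xi$. Let $s_0$ be the loss $s$ without clipping. For fixed $g$,
$$|s(g)-s_0(g)|\le4\sigma\sum_i\big(|z_i|-\log(4M)\big)_+,$$
where the $z_i$ are independent standard Gaussians. The exponential of each summand has expectation at most $1+1/M$. A union bound gives $\max_g|s(g)-s_0(g)|=\widetilde O(p)$ with probability $1-1/m$.

With probability $1-1/m$, the exponential mechanism gives $s(\hat g)\le s(g^\circ)+\widetilde O(p)$. Put $\rho^2=\sum_i\|\hat g(x_i)-g^\circ(x_i)\|_2^2$. Expanding $s_0(\hat g)-s_0(g^\circ)$, we obtain
$$\rho^2\le2\sum_i\langle\hat g(x_i)-g^\circ(x_i),\ t_i-g^\circ(x_i)+\sigma\xi_i\rangle+\widetilde O(p).$$
By a Gaussian tail bound and a union bound over $\mathcal G$, the terms involving $\xi_i$ total at most $\rho\cdot\widetilde O(\sqrt p)$, with probability $1-1/m$. Cauchy–Schwarz then gives $\rho^2\lesssim\sum_i\|t_i-g^\circ(x_i)\|_2^2+\widetilde O(p)$. Therefore
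$$\frac1M\sum_i\|\hat g(x_i)-g^*(x_i)\|_2^2\lesssim\|(T-A)Z\|_F^2+\frac1m+\widetilde O\Big(\frac pM\Big)=:\mathcal E.$$

**Step 6: the embedding serves the users.** Round $K$ to a point $K'$ of a fixed $1/\sqrt m$-net of the operator-norm ball of radius $2$. The mean of $\|\psi-K'\hat g\|_2^2$ over the anchors is then $O(\mathcal E)$.

As $K'$ and $g$ vary, the functions $\|\psi-K'g\|_2^2$ form a fixed family of size $e^{\widetilde O(p)}$, with values in $[0,25]$. By the second inequality in (7), $\mathbb E_\mu\|\psi-K'\hat g\|_2^2\lesssim\mathcal E$ with probability $1-1/m$, after enlarging the logarithmic factor in $\mathcal E$.

Let $v_j$ be row $j$ of $\sqrt n\,PK'$. Then $\|v_j\|_2\le2\sqrt n$, and
$$\frac1n\sum_j\|h_j^*-\langle v_j,\hat g\rangle\|^2=\mathbb E_\mu\|P(\psi-K'\hat g)\|_2^2\lesssim\mathcal E.$$
Rounding $v_j$ to the net costs $O(1/m)$, and clipping does not increase the error.

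Apply (3) and Lemma A.1 to the users' final candidate sets. These sets are indexed by $\mathcal G$, and each has log-size $\widetilde O(k)$. Taking expectations and using (8) proves the theorem. ∎

## C Missing Proofs from Section 5

Clipping does not increase the risk, so we assume that predictors take values in $[-1,1]$. In each lower bound we draw a random instance. Some fixed instance is then at least as hard.

### C.1 Proof of Theorem 5.1

Let $d=\lfloor p/\log(3m)\rfloor$, so that $m\le d/72$ for small $c$. Let $\mu$ be uniform on $[d]$. Let $\Phi$ contain all functions from $[d]$ to the multiples of $1/m$ in $[-1,1]$.

Draw $\omega$ uniformly from $[-1,1]^d$. There are $s=\min\{n,\lfloor d/(\varepsilon\sqrt m)\rfloor\}$ *active* users, whose labels are in $\{\pm1\}$ with mean $\omega_x$. The other users have label $0$. Clearly $\mathsf{opt}\le1/m^2$.

Fix an active user $j$ with output $g$, and let $R=\mathbb E\|g-\omega\|^2$. For each active user $i$, put
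$$Z_i=\sum_{(x,y)\in D_i}(g(x)-\omega_x)(y-\omega_x),\qquad|Z_i|\le4m.$$

Fix $a\in[d]$. Condition on all features and on the other coordinates of $\omega$, and let $F(\omega_a)=\mathbb E[g(a)\mid\omega_a]$. Differentiating the likelihood and integrating by parts gives
$$\mathbb E\Big[(g(a)-\omega_a)\sum(y-\omega_a)\Big]=\mathbb E[(1-\omega_a^2)F'(\omega_a)]=2\,\mathbb E[\omega_ag(a)]\ge\tfrac13-\mathbb E(g(a)-\omega_a)^2.$$
The sum here is over the active examples with feature $a$. Summing over $a$ gives $\sum_i\mathbb EZ_i\ge d/3-dR$.

For $i\ne j$, rerun the algorithm with $D_i$ replaced by an independent copy. Define $Z_i'$ from the new output and the original $D_i$. Then $\mathbb EZ_i'=0$ and $\mathbb E(Z_i')^2\le mR$. Apply joint DP to the positive and negative parts separately:
$$\mathbb EZ_i\le\tfrac12(e^\varepsilon-e^{-\varepsilon})\mathbb E|Z_i'|+8m\delta\le2\varepsilon\sqrt{mR}+8m\delta.$$
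Therefore
$$d/3-dR\le12m+2\varepsilon s\sqrt{mR}\le d/6+2d\sqrt R.$$
This forces $R\ge1/200$, so $\mathbb E[\mathsf{Risk}]\ge s/(200n)$. ∎

For the term $k/m$, let $\mu$ be uniform on $[k]$ and let $\Phi$ contain only the one-hot embedding. Give each user an independent uniform $\omega\in[-1,1]^k$. A coordinate observed $t$ times has Bayes risk $2/(3(t+2))$. By Jensen's inequality, the risk is at least $2k/(9m)$ when $k\le m$.

### C.2 Proof of Theorem 5.2

The hypothesis implies $p\ge1/c$, so $p$ is large. Set
$$r=\lceil1/\varepsilon\rceil,\quad s=\min\Big\{\Big\lceil\frac nr\Big\rceil,\Big\lfloor\frac p{42\log p}\Big\rfloor\Big\},\quad\eta=p^{-3},\quad q=p^{-7},\quad\zeta=e^{-2p/3}.$$
For $t\in[s]$, let $\theta_t=(1-\eta)(1-q)^{s-t}$. Divide $\min\{n,sr\}$ active users into $s$ *teams* of size at most $r$. A team holds at most $rm\le2cp$ examples. Every other user always sees the all-ones vector with label $1$.

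**The instance.** Declare each coordinate *special* independently with probability $\zeta$. For each team $t$, form a set $A_t$ by keeping each special coordinate independently with probability $q$.

For $B\subseteq[N]$, define a distribution $\mathcal Q(B,\theta)$ as follows. The label $y$ is a uniform sign, and $x=yz$. The vector $z\in\{\pm1\}^N$ is independent of $y$. Its coordinates are independent, with mean $\theta$ on $B$ and mean $0$ elsewhere.

In the *ideal experiment*, team $t$ has distribution $\mathcal Q(A_t,\theta_1)$. The *actual instance* chooses $a^*\in\bigcap_tA_t$ and overwrites $x_{a^*}$ with $y$ in every draw. If the intersection is empty, it uses $a^*=1$. Thus every user has label $x_{a^*}$.

The intersection is empty with probability at most $\exp(-N\zeta q^s)\le\exp(-e^{p/6}/2)$. Otherwise, since $\theta_1\ge1-2\eta$, overwriting changes a given example with probability at most $\eta$. The active training examples and one test example number at most $p^2$. So the two experiments can be coupled to agree with probability at least $1-2/p$. We analyze the ideal one.

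Fix an active user with output $g$, and renumber the teams so that hers is team $1$. Define
$$B_t=A_1\setminus(A_2\cup\dots\cup A_t),\qquad\alpha_t(g)=\mathbb E_{(x,y)\sim\mathcal Q(B_t,\theta_t)}[y\,g(x)].$$
Her correlation with a test label is $\alpha_1(g)$. Note that $\alpha_t(g)$ is the expectation of the odd function $F_g(z)=(g(z)-g(-z))/2$, which is bounded by $1$.

**Consecutive hybrids are close.** Fix $t\ge2$. Let $g'$ be her output when the data of team $t$ are replaced by fixed data. Condition on the special coordinates, on all $A_u$ with $u\ne t$, and on $g'$. Then $A_t$ still contains each element of $B_{t-1}$ independently with probability $q$.

Given $A_t$, draw $z$ as in $\mathcal Q(B_t,\theta_t)$. Since $(1-q)\theta_t=\theta_{t-1}$, the marginal law of $z$ is the one in $\mathcal Q(B_{t-1},\theta_{t-1})$. Thus
$$\alpha_t(g')=\mathbb E[F_{g'}(z)\mid A_t],\qquad\alpha_{t-1}(g')=\mathbb E[F_{g'}(z)].$$

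We bound the variance of $\alpha_t(g')$ by the tensorization argument for maximal correlation [23]. Let $\chi_a$ be $z_a$ standardized to mean $0$ and variance $1$. The pairs $(\mathbf 1[a\in A_t],z_a)$ are independent across $a$. So the variables $\chi_a'=\mathbb E[\chi_a\mid A_t]$ are independent and centered, and
$$\mathbb E(\chi_a')^2\le\frac{\theta_t^2\,q(1-q)}{1-\theta_{t-1}^2}\le\frac q\eta=p^{-4}.$$

Expand $F_{g'}$ in the orthonormal basis of products $\prod_{a\in I}\chi_a$. Conditioning on $A_t$ maps these to the orthogonal functions $\prod_{a\in I}\chi'_a$. Each has squared norm at most $p^{-4}$ when $I\neq\emptyset$. By Parseval's identity the variance is at most $p^{-4}$. Hence
$$\mathbb E|\alpha_t(g')-\alpha_{t-1}(g')|\le p^{-2}.$$

Team $t$ has some size $r_t\le2/\varepsilon$ and does not contain our user. Fix all the sets and all the data, and apply group privacy to the function $g\mapsto|\alpha_t(g)-\alpha_{t-1}(g)|\in[0,2]$. Averaging gives
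$$\mathbb E|\alpha_t(g)-\alpha_{t-1}(g)|\le e^2(p^{-2}+2r_t\delta).$$
Summing over $t$,
$$\mathbb E\,\alpha_1(g)\le\mathbb E\,\alpha_s(g)+e^2(1/p+2n\delta).\tag9$$

**The last hybrid is unpredictable.** Condition on $A_2,\dots,A_s$, all training data, and the algorithm's coins. This fixes $g$. Given the labels, the experiment is independent across coordinates. So the events $a\in B_s$ remain independent under this conditioning.

Consider $a\notin A_2\cup\dots\cup A_s$. Before the data are seen, the odds that $a\in A_1$ are at most $\zeta/(1-\zeta)\le2\zeta$. Only the examples of team $1$ bear on this event, and their likelihood ratio is at most $2^{rm}$. Its conditional probability is therefore at most $\beta=2\zeta\,2^{rm}$. For small $c$,
$$N\beta^2\le4e^{-p/3}4^{2cp}\le e^{-p/6}.$$

After averaging over $B_s$, the test vector $z$ has independent coordinates with means in $[0,\beta]$. Its $\chi^2$-divergence from the uniform distribution is at most $(1+\beta^2)^N-1\le2e^{-p/6}$. The odd function $F_g$ has mean zero under the uniform distribution. By Cauchy–Schwarz,
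$$\mathbb E\,\alpha_s(g)\le\sqrt2\,e^{-p/12}.$$

Combine this with (9) and the coupling. For small $c$, we get $\mathbb E[y\,g(x)]\le1/4$ in the actual instance. Every active user thus has expected risk $\mathbb E(g(x)-y)^2\ge1/2$. Hence $\mathbb E[\mathsf{Risk}]\ge\min\{n,sr\}/(2n)$, which proves the theorem. ∎

### C.3 Proof of Proposition 5.3

The loss has sensitivity at most $4$. Let $\phi^*$ attain $\mathsf{opt}$, and let $h_j^*\in N_{\phi^*}$ be nearest to $f_j$ in $L^2(\mu_j)$. For the selected predictors $\hat h_j$, the exponential mechanism gives
$$\mathbb E\sum_j\big(\ell_j(\hat h_j)-\ell_j(h_j^*)\big)\lesssim p/\varepsilon.$$
By (2),
$$\frac14\,\mathbb E\sum_j\|\hat h_j-f_j\|_{\mu_j}^2\le\frac32\sum_j\|h_j^*-f_j\|_{\mu_j}^2+2\,\mathbb EW_{[n]}+O(p/\varepsilon).$$
Divide by $n$ and apply Lemma A.1. ∎
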